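# Maximal Convex Feasible Sets for Rocket Powered Landing With an Acute Angle of Attack Limit

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the landing site frame, the angle of attack (AOA) constraint is nonconvex in velocity and thrust. Xie, Zhang, Zhou and Tang replaced it by a convex quadratic constraint built from a Hessian bound. For every AOA limit $\eta\in(0,\pi/2)$, this paper gives a closed-form convex feasible set that no larger convex feasible set contains. It is described by two second-order cone constraints, needs no bound on velocity or thrust, and is tangent to the AOA constraint at a nonzero reference velocity and thrust that attain the limit. Every feasible ellipsoid with one weight for velocity and one for thrust lies in a set of this family. In a normalized envelope, the new set occupies exactly the fraction $(\sin\eta)/8$ of the feasible volume, and no convex feasible set is more than $25/7$ times as large. Feasible quadratic sets with a diagonal matrix occupy at most the fraction $\sin^2(\eta/2)$.

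**INDEX TERMS** Maximal convex feasible set, angle of attack constraint, second-order cone, powered landing.

## I. INTRODUCTION

A reusable rocket must recompute its landing trajectory during descent. Convex programming is fast enough for this task, provided that each nonconvex constraint has a good convex substitute. A substitute that is too large admits inadmissible trajectories, and one that is too small limits the progress of each iteration.

Several approaches exist. Lossless convexification treats the thrust bounds [2] and pointing about a fixed axis [3], [4], but the axis of the AOA constraint is the unknown velocity. In the velocity frame the AOA becomes a control, at the price of more nonlinear dynamics [5], [6]. Successive linearization [7] applies in any frame, although its iterates can violate the constraint. Inner approximation [8]–[10] avoids such violations.

Xie et al. [1] took the last approach for the AOA constraint. Their Propositions 1 and 2 construct a convex feasible set (CFS) from a diagonal Gersgorin bound on a Hessian. That bound requires a bounded operating range and is conservative. They therefore compute with an estimate of it, whose validity they leave unproved.

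Maximal convex subsets are known for some other constraints. Lipman [11] used them for maps of bounded distortion. Muñoz and Serrano [12] constructed them for one quadratic inequality, and Muñoz, Paat and Serrano [13], [14] characterized them in that setting. This covers an AOA limit of exactly $90^\circ$. An acute limit is not a single quadratic inequality, and we know of no earlier maximal tangent CFS for it, nor of a bound on the size of an arbitrary CFS.

The main result, Propositions 2–4, strengthens the CFS theorem of [1] for every $\eta\in(0,\pi/2)$:

1. An explicit cone is feasible on the whole space and maximal under inclusion. At a nonzero reference velocity and thrust that attain the limit, it is exact to first order.
2. Cones of this family contain all feasible ellipsoids with one weight for velocity and one for thrust.
3. In a normalized envelope, the cone has the largest volume of any CFS up to the factor $25/7$. Its volume is at least $\frac14\cot(\eta/2)$ times that of any feasible set of the form used in [1], a ratio that is unbounded as $\eta\to0$.

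Sec. II states the problem. Sec. III proves these results and gives a counterexample to the feasibility of the estimated set of [1]. Sec. IV places the cone in a successive procedure, Sec. V evaluates the bounds, and Sec. VI concludes.

## II. LANDING TRAJECTORY PLANNING PROBLEM

We use the model of [1].

**P1:** minimize $-m(t_f)$ subject to the initial and landing conditions and

$$
\dot r=v,\qquad \dot v=\frac{T-k_D\|v\|v}{m}+g,\qquad \dot m=-\frac{\|T\|}{I_{sp}g_0},\tag{1}
$$

$$
T_{\min}\le\|T\|\le T_{\max},\qquad f_\eta(v,T):=v^\top T+\|v\|\|T\|\cos\eta\le0.\tag{2}
$$

Here $r,v,T\in\mathbb R^3$ are position, velocity and thrust, $m$ is mass, $k_D$ is a drag constant, and $0<T_{\min}<T_{\max}$. The AOA is the angle between $-v$ and $T$. Throughout,

$$
0<\eta<\frac\pi2,\qquad c=\cos\eta,\qquad s=\sin\eta,\qquad \tau=\tan\frac\eta2=\frac{1-c}{s}=\frac{s}{1+c}.
$$

A CFS is a convex subset of the closed cone $\Omega=\{(v,T):f_\eta\le0\}$. It is *maximal* if no other CFS contains it.

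Let $\xi=(v,T)$, let $\xi_r$ be a reference, and put $\Delta\xi=\xi-\xi_r$ and $\tilde f=f_\eta\|v\|^4\|T\|^4$. The set proposed in [1] is

$$
\Lambda=\{\xi:\ \tilde f(\xi_r)+\nabla\tilde f(\xi_r)^\top\Delta\xi+\tfrac12\Delta\xi^\top E\Delta\xi\le0\},\tag{3}
$$

where $E$ is a nonnegative diagonal matrix.

## III. CONVEXIFICATION

### A. MAXIMAL CONVEX FEASIBLE SETS FOR THE AOA CONSTRAINT

#### 1) CONVEX FEASIBLE CONE

For scales $\mu,\nu>0$, define

$$
x=-v/\mu,\qquad y=T/\nu,\qquad p=x+y,\qquad d=x-y.\tag{4}
$$

We use $(v,T)$, $(x,y)$ and $(p,d)$ as coordinates of the same point. For a unit vector $b$, define

$$
\boxed{K(b,\mu,\nu)=\{F\le0\},\qquad F=\|d\|+c\,\|b\times d\|-s\,b^\top p.}\tag{5}
$$

This closed convex cone, written $K$ for short, depends on the scales only through $\mu/\nu$. With one auxiliary scalar $q$, it is given by two second-order cone constraints:

$$
\|b\times d\|\le q,\qquad \|d\|\le s\,b^\top p-cq.
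$$

For a reference with $v_r,T_r\ne0$ and AOA $\theta_r<\pi$, let $K_r$ be the cone with

$$
\mu=\|v_r\|,\qquad \nu=\|T_r\|,\qquad b=p_r/\|p_r\|.\tag{6}
$$

Proposition 1 identifies the points that stay feasible under all changes of $p$ perpendicular to $b$. Its geometry is that of the classical viewing angle problem of Regiomontanus. Put

$$
L=\{(p,d):b^\top p=0,\ d=0\},\qquad \omega(d)=\frac{\|d\|+c\|b\times d\|}{s}.
$$

**Proposition 1:** The plane $(p,d)+L$ lies in $\Omega$ if and only if $|b^\top p|\ge\omega(d)$.

**Proof:** The AOA constraint is equivalent to $s\,x^\top y\ge c\|x\times y\|$. Since $4x^\top y=\|p\|^2-\|d\|^2$ and $p\times d=-2x\times y$,

$$
\Omega=\{(p,d):\ s\|d\|^2+2c\|p\times d\|\le s\|p\|^2\}.\tag{7}
$$

For $d=0$, both assertions hold. Let $d\ne0$, and let $n$ range over the unit vectors perpendicular to $d$. Then $\|p\times d\|=\|d\|\max_n n^\top p$. Completing the square shows that $p$ violates (7) exactly when it belongs to

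$$
A(d)=\bigcup_n\Big\{p:\ \Big\|p-\frac cs\|d\|n\Big\|<\frac{\|d\|}{s}\Big\}.
$$

This set is open and symmetric about the origin. It is connected because each ball contains the origin. Moreover,

$$
\sup_{p\in A(d)}b^\top p=\frac cs\|d\|\max_n b^\top n+\frac{\|d\|}{s}=\omega(d).
$$

The values of $b^\top p$ on $A(d)$ therefore form the interval $(-\omega(d),\omega(d))$. A plane on which $b^\top p$ is constant misses $A(d)$ exactly when the constant lies outside this interval. ∎

Proposition 2 shows that (5) is feasible and cannot be enlarged. Testing maximality modulo a subspace contained in the set is a known device, also used in [12].

**Proposition 2:**

(a) Every $K(b,\mu,\nu)$ is a maximal CFS.

(b) Let $v_r,T_r\ne0$ and $\theta_r<\pi$. For the cone $K_r$, the value $F(\xi_r)$ has the sign of $\theta_r-\eta$. If $\theta_r=\eta$, then $F$ is differentiable at $\xi_r$ and

$$
\nabla f_\eta(\xi_r)=\mu\nu\sin(\eta/2)\,\nabla F(\xi_r).\tag{8}
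$$

**Proof:** (a) Since $K=\{b^\top p\ge\omega(d)\}$, Proposition 1 gives $K\subseteq\Omega$.

Let $C$ be any CFS containing $L$. For $z\in C$, $\ell\in L$ and $0<\varepsilon<1$, the point $(1-\varepsilon)z+\varepsilon(\ell/\varepsilon)$ is in $C$. Since $\Omega$ is closed, $z+\ell\in\Omega$. By Proposition 1,

$$
|b^\top p|\ge\omega(d)\qquad\text{for all }(p,d)\in C.\tag{9}
$$

Now suppose that $C\supseteq K$, so that $C\supseteq L$, and that $(p,d)\in C\setminus K$. Then (9) forces $b^\top p<0$. The point $(-p,d')$ lies in $K$ for all small $d'$, so we may choose such a point with $d'\ne-d$. The midpoint $(0,(d+d')/2)$ is in $C$ and violates (9). Hence $C=K$.

(b) At the reference, $d_r\perp b$, $\|p_r\|=2\cos(\theta_r/2)$ and $\|d_r\|=2\sin(\theta_r/2)$. Thus

$$
F(\xi_r)=4\cos\frac\eta2\,\sin\frac{\theta_r-\eta}{2}.
$$

Let $\theta_r=\eta$. Both norms in (5) are then nonzero, and

$$
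\nabla_pF=-sb,\qquad \nabla_dF=(1+c)\,d_r/\|d_r\|.
$$

On the other hand,

$$
\frac{f_\eta}{\mu\nu}=\frac{1+c}{4}\|d\|^2-\frac{1-c}{4}\|p\|^2-\frac c2(\|x\|-\|y\|)^2.\tag{10}
$$

The last term has zero gradient at the reference. The gradient of (10) is therefore $\big(-\frac{1-c}{2}p_r,\frac{1+c}{2}d_r\big)$, which equals $\sin(\eta/2)\nabla F$. ∎

Maximality does not depend on unbounded velocity or thrust. For any convex neighborhood $U$ of the origin, $K\cap U$ is a maximal convex subset of $\Omega\cap U$, because a larger one would generate a convex cone in $\Omega$ larger than $K$.

The relation to [12] can be read from (10). Dropping its last term gives the stronger, quadratic condition $\|d\|\le\tau\|p\|$. The construction of [12] then yields

$$
Q=\{\|d\|\le\tau\,b^\top p\}.\tag{11}
$$

This amounts to replacing $\|b\times d\|$ by $\|d\|$ in (5). Thus $Q\subsetneq K$, and $Q$ is not maximal in $\Omega$.

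#### 2) COMPARISON WITH OTHER CONVEX FEASIBLE SETS

Proposition 3 shows that no tuning of a velocity weight and a thrust weight can improve on the family (5).

**Proposition 3:** Let $e_v,e_T>0$. If the ellipsoid

$$
\{(v,T):e_v\|v-v_c\|^2+e_T\|T-T_c\|^2\le1\}
$$

lies in $\Omega$, then it is a proper subset of some $K(b,\mu,\nu)$.

In particular, let $\xi_r\in\Omega$ with $v_r,T_r\ne0$, and form (3) in the variables $v/\|v_r\|$, $T/\|T_r\|$ with $E=eI$, $e>0$. If $\Lambda\subseteq\Omega$, then $\Lambda\subsetneq K_r$.

**Proof:** See the Appendix.

We compare arbitrary sets by volume. Fix $\mu,\nu$, let $B=\{(p,d):\|p\|\le1\}$, and define

$$
\Phi(C)=\frac{\operatorname{vol}(C\cap B)}{\operatorname{vol}(\Omega\cap B)}.
$$

The set $\Omega\cap B$ is bounded, since $\|x\|^2+\|y\|^2\le\|p\|^2$ on $\Omega$.

**Proposition 4:** Let $K$ and $\Phi$ use the same scales.

(a) $\Phi(K)=s/8$.

(b) Every CFS $C$ satisfies

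$$
\Phi(C)\le\frac18\min\{1,7\tau\}\le\frac{25}{7}\,\Phi(K).\tag{12}
$$

(c) If the directions of $p$ that occur in a CFS $C$ fill an open hemisphere, then $\Phi(C)\le\Phi(K)$.

(d) Let $C=\{\psi_1(v)+\psi_2(T)\le0\}$ with convex $\psi_i:\mathbb R^3\to\mathbb R\cup\{+\infty\}$. If $C\subseteq\Omega$, then

$$
\Phi(C)\le\sin^2(\eta/2)=4\tau\,\Phi(K).
$$

The form in (d) includes (3) for every diagonal $E\succeq0$, with or without separate convex bounds on $v$ and $T$.

**Proof:** Write $C_p=\{d:(p,d)\in C\}$. For a unit vector $p$, put $k=p^\top d$ and $D=\|p\times d\|$. By (7),

$$
\Omega_p=\{d:\ s^2k^2+(sD+c)^2\le1\}.\tag{13}
$$

This is a solid of revolution with radius $(\sqrt{1-s^2k^2}-c)/s$ for $|k|\le1$. The radius is at most $\tau$. It is concave in $k^2$, with values $\tau$ at $k^2=0$ and $0$ at $k^2=1$, so it is at least $\tau(1-k^2)$. Hence the volume $V$ of (13), which is independent of $p$, satisfies

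$$
V\ge\frac{16}{15}\pi\tau^2.\tag{14}
$$

For a convex cone $C\subseteq\Omega$, homogeneity gives

$$
\Phi(C)=\frac1{4\pi V}\int_{S^2}\operatorname{vol}(C_p)\,dp.\tag{15}
$$

We also use the following integral, for a unit vector $a$ and $0\le u\le1$:

$$
\frac1{4\pi}\int_{\{p\in S^2:\,a^\top p\ge u\}}(a^\top p)^3\,dp=\frac{1-u^4}{8}.\tag{16}
$$

(a) The section of $K$ at $p=b$ is $\sqrt{k^2+D^2}\le s-cD$. Squaring gives $k^2+(sD+c)^2\le1$. This step is reversible, since the latter inequality implies $D\le\tau$ and hence $s-cD\ge\tau>0$.

The section is therefore (13) compressed by the factor $s$ along its axis, and it has volume $sV$. At a general $p$, the section has volume $sV\max\{b^\top p,0\}^3$. Equations (15) and (16) give $\Phi(K)=s/8$.

(b) Replace $C$ by its closed conic hull, which is still a CFS. We may assume that it has interior points. Since $\|d\|\le\|p\|$ on $\Omega$, the sections $C_p$ are compact and the convex cone $G=\{p:C_p\ne\emptyset\}$ is closed. For the same reason, $w(p)=\operatorname{vol}(C_p)^{1/3}$ is upper semicontinuous on $G$. Let $w$ attain its maximum $w_0>0$ over $G\cap S^2$ at $a$.

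The Brunn–Minkowski inequality [15] states that

$$
\operatorname{vol}(A_1+A_2)^{1/3}\ge\operatorname{vol}(A_1)^{1/3}+\operatorname{vol}(A_2)^{1/3}
$$

for nonempty compact sets in $\mathbb R^3$. For $p\in G$ and $\varepsilon>0$ we have $C_a+\varepsilon C_p\subseteq C_{a+\varepsilon p}$, so

$$
w_0+\varepsilon w(p)\le w(a+\varepsilon p)\le w_0\|a+\varepsilon p\|.
$$

Subtracting $w_0$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives

$$
0\le w(p)\le w_0\,a^\top p\qquad(p\in G).\tag{17}
$$

Let $a'\in G\cap S^2$ make the largest angle $\phi$ with $a$. Then $0<\phi\le\pi/2$. With $u=\cos\phi$, (15)–(17) yield

$$
\Phi(C)\le\frac{w_0^3}{8V}(1-u^4).\tag{18}
$$

Since $w_0^3\le V$, this proves $\Phi(C)\le1/8$.

Next we show that a wide range of directions forces a small section. Choose $d'\in C_{a'}$. Then $C_a+d'\subseteq\Omega_{a+a'}$, which lies in a cylinder with axis $a+a'$ and radius $2\tau\cos(\phi/2)$. A line parallel to $a$ makes the angle $\phi/2$ with this axis, so it meets the cylinder in a length of at most $4\tau\cot(\phi/2)$. Also, $C_a\subseteq\Omega_a$ projects along $a$ into a disc of radius $\tau$. Therefore

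$$
w_0^3\le4\pi\tau^3\cot(\phi/2).\tag{19}
$$

Furthermore,

$$
\big[(1-u^4)\cot(\phi/2)\big]^2=(1+u)^2(1+u^2)^2(1-u^2)\le2(1+u^2)^3(1-u^2)\le\frac{27}{8},
$$

where the last maximum is attained at $u^2=1/2$. Combining this with (14), (18) and (19),

$$
\Phi(C)\le\frac{15}{32}\sqrt{\frac{27}{8}}\;\tau<\frac78\tau.
$$

Finally, $s=2\tau/(1+\tau^2)$. If $\tau\ge1/7$, then $s\ge7/25$. If $\tau\le1/7$, then $7\tau\le25s/7$. This proves (12).

(c) Keep the reduction made in (b). By hypothesis and (17), $G=\{a^\top p\ge0\}$. Define

$$
C'=\{(p,(d-d')/2):\ d,d'\in C_p\}.
$$

This is a convex cone. It lies in $\Omega$ because the sections of (7) are convex and symmetric in $d$. It contains the subspace $L$ for $b=a$, so (9) and $a^\top p\ge0$ give $C'\subseteq K(a,\mu,\nu)$. The Brunn–Minkowski inequality gives $\operatorname{vol}(C_p)\le\operatorname{vol}(C'_p)$. Hence $\Phi(C)\le s/8$.

(d) Choose a minimizing sequence $T_j$ for $\psi_2$ on $\mathbb R^3\setminus\{0\}$, constant if the infimum is attained. Pass to a subsequence with $T_j/\|T_j\|\to a$.

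If $(v,T)\in C$ and $T\ne0$, then $\psi_2(T_j)\le\psi_2(T)$ for large $j$. Thus $(v,T_j)\in C\subseteq\Omega$, and in the limit $-v^\top a\ge c\|v\|$. The set $\Omega\cap B$ is invariant under simultaneous rotations, so the direction of $v$ is uniformly distributed over it. It follows that $\Phi(C)\le(1-c)/2$. ∎

#### 3) THE ESTIMATE OF E

Equations (28)–(30) of [1] form (3) in normalized variables, take

$$
E_{ii}=\max\Big\{0,\ H_{ii}+\sum_{j\ne i}|H_{ij}|\Big\},\qquad H=\nabla^2\tilde f,\tag{20}
$$

and multiply $E$ by some $\kappa\in[0,1]$. We read the normalization as division by the reference norms and evaluate $H$ at the reference, so that the constraint is convex. Proposition 5 shows that this estimate does not preserve feasibility.

**Proposition 5:** At a vertical reference with zero AOA, for every $\kappa\in[0,1]$, the resulting set contains a point whose AOA $\theta$ satisfies $\tan(\theta/2)=\sqrt{15/7}\,\tan(\eta/2)$.

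**Proof:** The sign change in (4) does not affect (20). Write $x=(1+a,u)$ and $y=(1+a',u')$ with $u,u'\in\mathbb R^2$. Up to terms of third order,

$$
\tilde f=-(1-c)(1+a)^5(1+a')^5+\frac{5c-4}{2}(\|u\|^2+\|u'\|^2)-u^\top u'.
$$

Thus (20) gives the axial entries $5(1-c)$ and the lateral entries $e=\max\{0,5c-3\}\le1+c$. For $a=a'=2/5$, $u'=-u$ and $\kappa=1$, the constraint becomes

$$
e\|u\|^2\le\tfrac{21}{5}(1-c).
$$

It holds for $\|u\|^2=\frac{21}{5}\tau^2$, and it remains true for smaller $\kappa$. At this point, $\tan(\theta/2)=\frac57\|u\|=\sqrt{15/7}\,\tau$. ∎

This concerns intermediate iterates. A fixed point of the method of [1] still satisfies the AOA constraint.

### B. THRUST CONSTRAINT, DYNAMICS AND DISCRETIZATION

Use $N$ nodes and the trapezoidal rule, as in [1]. Let $Y$ collect the nodal states, the thrusts $T_1,\dots,T_{N-1}$ and $t_f$. The final thrust is prescribed. Write the discretized dynamics (1) as $h(Y)=0$.

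Let $\mathcal Y$ be the polyhedron given by the boundary conditions and by finite bounds on the states and $t_f$, including $m_i\ge m_{dry}>0$. Let $\mathcal F$ be the compact set of $Y\in\mathcal Y$ that satisfy (2) at the nodes $i<N$. At these nodes we replace (2) by

$$
(v_i,T_i)\in K_{r,i},\qquad \|T_i\|\le T_{\max},\qquad T_{r,i}^\top T_i\ge T_{\min}\|T_{r,i}\|.\tag{21}
$$

These constraints imply (2), so no relaxation of the thrust bound is needed.

The Jacobian $h'$ is locally Lipschitz where the masses are positive and the thrusts nonzero. Hence there is a constant $M$ such that, whenever the segment $[Y_r,Y]$ lies in $\mathcal F$,

$$
\|h(Y)-h(Y_r)-h'(Y_r)(Y-Y_r)\|_1\le M\|Y-Y_r\|^2.\tag{22}
$$

## IV. A SUCCESSIVE CONVEX PROCEDURE

Fix $\gamma>0$ and $\sigma>\gamma M$. Given $Y_r=Y^j$, let $Y^{j+1}$ solve the following second-order cone program.

**P2:** minimize, subject to $Y\in\mathcal Y$ and (21),

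$$
J(Y;Y_r)=-m_N+\gamma\|h(Y_r)+h'(Y_r)(Y-Y_r)\|_1+\sigma\|Y-Y_r\|^2.
$$

Put $\Psi(Y)=-m_N+\gamma\|h(Y)\|_1$. Proposition 6 confirms that the standard arguments for inner approximation [8] and penalized linearization [16], [17] apply to the new cone.

**Proposition 6:** Let $Y^0\in\mathcal F$ have $v_i\ne0$ for $i<N$. Then every iterate is well defined, lies in $\mathcal F$, and satisfies

$$
\Psi(Y^{j+1})\le\Psi(Y^j)-(\sigma-\gamma M)\|Y^{j+1}-Y^j\|^2.\tag{23}
$$

Every accumulation point $\bar Y$ with $\bar v_i\ne0$ for $i<N$ is a KKT point of $\min_{\mathcal F}\Psi$. If also $h(\bar Y)=0$, it is a KKT point of the discrete landing problem $\min\{-m_N:Y\in\mathcal F,\ h(Y)=0\}$.

**Proof:** See the Appendix.

## V. NUMERICAL EVALUATION

Table 1 evaluates the formulas at the limit $\eta=15^\circ$ used in [1]. The entry for $Q$ uses $\Phi(Q)=\pi\tau^3/(6V)\le5\tau/32$, which follows from (14)–(16). No trajectory simulations or running times are reported.

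**TABLE 1.** Fraction of the feasible volume at $\eta=15^\circ$.

| Set | $\Phi$ |
|---|---|
| Any feasible set (3) with diagonal $E$ | at most 1.71% |
| The cone $Q$ in (11) | at most 2.06% |
| The cone $K$ in (5) | 3.24% |
| Any CFS | at most 11.52% |

At this limit, the point in Proposition 5 has an AOA of about $21.8^\circ$.

By the proof of Proposition 4(d), a feasible set (3) confines the velocity, at nonzero thrust, to within $15^\circ$ of one fixed direction. The cone $K$ admits a whole hemisphere of directions, since it contains every point with $x=y$ and $b^\top x\ge0$. It does restrict magnitudes: along its axis, $\|y\|/\|x\|$ lies between $(1-s)/(1+s)\approx0.59$ and $(1+s)/(1-s)\approx1.70$.

## VI. CONCLUSION

For every acute AOA limit, the cone (5) is a maximal convex feasible set that requires no Hessian bound. Its family contains all feasible ellipsoids with one weight per vector. Its normalized volume is within the factor $25/7$ of the best possible, while diagonal quadratic sets lose an unbounded factor as the limit tends to zero. The constant $25/7$ is not claimed to be sharp. The successive procedure enforces the constraints at the nodes, and its guarantee concerns KKT points rather than global optima.

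## APPENDIX

### A. PROOF OF PROPOSITION 3

Separate changes of the units of $v$ and $T$ preserve $\Omega$ and the family (5). We may therefore assume that the ellipsoid is a unit ball in the coordinates $z=(-v,T)$. Its center $z_0=(x_0,y_0)$ is interior to $\Omega$, so $x_0$ and $y_0$ are nonzero and make an angle $\theta<\eta$.

*Step 1: enlarge the ball until its center has zero AOA.* By the intermediate value theorem, there are $a,a'>0$ with

$$
a+a'=\eta-\theta,\qquad \|x_0\|^2\sin2a=\|y_0\|^2\sin2a'.
$$

In a plane containing $x_0$ and $y_0$, choose polar coordinates in which their angles are $a$ and $\eta-a'$. Project them orthogonally onto the rays of angles $0$ and $\eta$, respectively. The resulting pair $z_1$ is on the boundary of $\Omega$, so $\|z_0-z_1\|\ge1$.

For $\lambda\ge1$, the two components of $z_1+\lambda(z_0-z_1)$ have polar angles $\alpha$ and $\eta-\alpha'$, where

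$$
\alpha=\arctan(\lambda\tan a),\qquad \alpha'=\arctan(\lambda\tan a').
$$

The sum $\alpha+\alpha'$ equals $\eta-\theta$ at $\lambda=1$ and tends to $\pi$. Choose $\lambda$ so that it equals $\eta$. The point then has the form $(\mu b,\nu b)$ with $\mu,\nu>0$ and $\|b\|=1$. By the triangle inequality, the ball about it of radius $R=\lambda\|z_0-z_1\|$ contains the original ball.

By construction, $\mu\cos\alpha=\|x_0\|\cos a$ and $\mu\sin\alpha=\lambda\|x_0\|\sin a$, and likewise for $\nu$. Hence, for some $W>0$,

$$
\mu^2\sin2\alpha=\nu^2\sin2\alpha'=2W,\qquad
R^2=\mu^2\sin^2\alpha+\nu^2\sin^2\alpha'=\frac{Ws}{\cos\alpha\cos\alpha'}.\tag{A1}
$$

*Step 2: the enlarged ball lies in $K(b,\mu,\nu)$.* In the coordinates (4), its points are $x=b+\zeta$, $y=b+\zeta'$ with

$$
\mu^2\|\zeta\|^2+\nu^2\|\zeta'\|^2\le R^2.
$$

Choose unit vectors $u$ and $n\perp b$ with $u^\top d=\|d\|$ and $n^\top d=\|b\times d\|$. Put $n_\pm=cn\pm sb$. Then

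$$
F+2s=(u+n_-)^\top\zeta-(u+n_+)^\top\zeta'.
$$

The vectors $n_\pm$ have unit length, so the Cauchy–Schwarz inequality and (A1) give

$$
(F+2s)^2\le\frac{R^2}{W}\Big[\sin2\alpha+\sin2\alpha'+u^\top(n_-\sin2\alpha+n_+\sin2\alpha')\Big].
$$

Since $n_-^\top n_+=\cos2\eta$ and $2\alpha+2\alpha'=2\eta$, the vector in parentheses has squared length

$$
\sin^22\alpha+\sin^22\alpha'+2\sin2\alpha\sin2\alpha'\cos2\eta=\sin^22\eta.
$$

The bracket is thus at most $\sin2\alpha+\sin2\alpha'+\sin2\eta=4s\cos\alpha\cos\alpha'$. By (A1), $(F+2s)^2\le4s^2$, so $F\le0$. The inclusion is proper because $K$ is unbounded.

*Step 3: the case $E=eI$.* Here $\Lambda$ is a ball that contains the reference. Its radius is positive, because at the reference either $\tilde f<0$ or $\nabla\tilde f\ne0$. By symmetry, the gradient there has the form

$$
(\beta x_r+\beta'y_r,\ \beta'x_r+\beta y_r)
$$

for scalars $\beta,\beta'$. The center therefore has $\|x_0\|=\|y_0\|$, and $x_0+y_0$ is parallel to $p_r$. Taking $a=a'$ in Step 1 gives equal scales and $b=\pm p_r/\|p_r\|$. The cone contains the reference, so the sign is positive and the cone is $K_r$. ∎

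### B. PROOF OF PROPOSITION 6

Suppose that $Y^j\in\mathcal F$ has nonzero velocities at the nodes $i<N$. By Proposition 2, the feasible set of P2 is compact and convex, contains $Y^j$, and lies in $\mathcal F$. The objective is strongly convex, so $Y^{j+1}$ exists and is unique.

Setting $x=0$ in (5) gives $\|y\|\le s\,b^\top y$, and hence $y=0$. The new thrusts are nonzero, so the new velocities are nonzero too, and the iteration continues. By (22),

$$
\Psi(Y^{j+1})+(\sigma-\gamma M)\|Y^{j+1}-Y^j\|^2\le J(Y^{j+1};Y^j)\le\Psi(Y^j).\tag{B1}
$$

This proves (23).

Let a subsequence converge to $\bar Y$ with $\bar v_i\ne0$ for $i<N$. We first show that P2 with reference $\bar Y$ has a point of $\mathcal Y$ satisfying (21) strictly. If the AOA constraint is active at node $i$, then $\nabla_Tf_\eta$ is nonzero because $c<1$, and it is perpendicular to $\bar T_i$ because $T^\top\nabla_Tf_\eta=f_\eta=0$.

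Move $\bar T_i$ in the direction $\pm\bar T_i-\nabla_Tf_\eta$. Take the plus sign exactly when $\|\bar T_i\|=T_{\min}$, and omit the gradient if the AOA constraint is inactive. By (8), a small step makes all inequalities in (21) strict, and it does not leave $\mathcal Y$.

The constraint functions in (21) depend continuously on the reference near $\bar Y$. Any strictly feasible $Y$ is therefore feasible for P2 at all late members of the subsequence. For these members, (B1) and optimality give $\Psi(Y^{j+1})\le J(Y;Y^j)$. The whole sequence $\Psi(Y^j)$ decreases to $\Psi(\bar Y)$, so

$$
J(\bar Y;\bar Y)=\Psi(\bar Y)\le J(Y;\bar Y).
$$

Strictly feasible points are dense in the feasible set. Thus $\bar Y$ solves its own subproblem, and Slater's condition yields KKT multipliers.

At $\bar Y$ the proximal term has zero gradient. By Proposition 2(b), the same constraints are active in (21) as in (2), and their gradients agree up to positive factors. After rescaling the multipliers, we obtain the KKT conditions of $\min_{\mathcal F}\Psi$. The penalty contributes a term $h'(\bar Y)^\top\chi$ with $\chi\in\gamma\,\partial\|\cdot\|_1(h(\bar Y))$. If $h(\bar Y)=0$, then $\chi$ is a multiplier for the discrete dynamics. ∎

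## REFERENCES

[1] L. Xie, H. Zhang, X. Zhou, and G. Tang, "A convex programming method for rocket powered landing with angle of attack constraint," *IEEE Access*, vol. 8, 2020.

[2] B. Açıkmeşe and S. R. Ploen, "Convex programming approach to powered descent guidance for Mars landing," *J. Guid., Control, Dyn.*, vol. 30, no. 5, pp. 1353–1366, 2007.

[3] B. Açıkmeşe, J. M. Carson, and L. Blackmore, "Lossless convexification of nonconvex control bound and pointing constraints of the soft landing optimal control problem," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 6, pp. 2104–2113, 2013.

[4] D. Luo, F. Spada, and B. Açıkmeşe, "Discrete-time lossless convexification for pointing constraints," arXiv:2501.06931, 2025.

[5] X. Liu, "Fuel-optimal rocket landing with aerodynamic controls," *J. Guid., Control, Dyn.*, vol. 42, no. 1, pp. 65–77, 2019.

[6] W. Li, L. Li, Z. Xu, and S. Gong, "Condensed PIPG sequential convex optimization for reusable-rocket powered landing with strong aerodynamics," arXiv:2608.15582, 2026.

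[7] M. Szmuk, T. P. Reynolds, and B. Açıkmeşe, "Successive convexification for real-time 6-DoF powered descent guidance with state-triggered constraints," arXiv:1811.10803, 2018.

[8] B. R. Marks and G. P. Wright, "A general inner approximation algorithm for nonconvex mathematical programs," *Oper. Res.*, vol. 26, no. 4, pp. 681–683, 1978.

[9] C. Liu, C.-Y. Lin, and M. Tomizuka, "The convex feasible set algorithm for real time optimization in motion planning," *SIAM J. Control Optim.*, vol. 56, no. 4, pp. 2712–2733, 2018.

[10] J. Virgili-Llop and M. Romano, "A recursively feasible and convergent sequential convex programming procedure to solve non-convex problems with linear equality constraints," arXiv:1810.10439, 2018.

[11] Y. Lipman, "Bounded distortion mapping spaces for triangular meshes," *ACM Trans. Graph.*, vol. 31, no. 4, 2012.

[12] G. Muñoz and F. Serrano, "Maximal quadratic-free sets," *Math. Program.*, vol. 192, 2022, arXiv:1911.12341.

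[13] G. Muñoz, J. Paat, and F. Serrano, "A characterization of maximal homogeneous-quadratic-free sets," arXiv:2211.05185, 2022.

[14] G. Muñoz, J. Paat, and F. Serrano, "A characterization of maximal inhomogeneous-quadratic-free sets," arXiv:2605.30602, 2026.

[15] R. J. Gardner, "The Brunn–Minkowski inequality," *Bull. Amer. Math. Soc.*, vol. 39, no. 3, pp. 355–405, 2002.

[16] Y. Mao, M. Szmuk, and B. Açıkmeşe, "Successive convexification of non-convex optimal control problems and its convergence properties," in *Proc. IEEE Conf. Decis. Control*, 2016, pp. 3636–3641.

[17] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, vol. 43, no. 3, pp. 919–948, 2018.
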